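\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\LARGE \bf The Minimum Number of Robots for Mean-Field Crowd Evacuation:\\ A Logarithmic Law for Bounded-Speed Robots in a Square Room}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks how many sign-carrying robots are needed to gather a diffusing crowd in a safe zone and keep it there.
We use the mean-field model of Zheng et al., with additive Gaussian navigation velocity fields, constant noise and short-range interactions.
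The room is a large square of side $L$, and the safe zone is a square $S$ of side between $6$ and $L/2$, in units of the robots' range.
A fraction $\epsilon\in[e^{-\sqrt L},1/2]$ of the crowd may remain outside $S$.
For robots of bounded speed, we prove that the minimum number of robots is of order $\log(L/\epsilon)$ whenever $\epsilon|S|\le L^{2-\delta}$ for a fixed $\delta>0$.
The challenge is the lower bound, which must cover every time-varying strategy and every density feedback law.
We obtain it by constructing escape routes over many scales and showing that robots can block them repeatedly only by sweeping the same humans again.
Without a speed limit, the lower bound loses at most a factor of order $\log^7\log(L/\epsilon)$.
For non-interacting humans and $n\le\min\{L,|S|\}$ robots above the logarithmic threshold, the optimal evacuation time from a uniform crowd is $L^2/n$ up to logarithmic factors.
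\end{abstract}

\section{Introduction}

Robot-assisted evacuation is attractive only if a few robots can take care of many people in a large space.
The size of the team is therefore the first quantity that a designer needs to know.
This paper determines how it grows with the size of the room and with the required level of safety.

Zheng et al.\ \cite{zheng2022} introduced a mean-field model in which each robot carries a sign and generates a local navigation velocity field.
They left open the minimum number of robots under bounded inputs, and gave two indications that are far apart.
One is that a single robot should suffice if its inputs are unbounded.
The other is a rough estimate that the ranges of the robots should cover the workspace, which takes of order $L^2$ robots in a room of side $L$.
Their later stability theorem for a hydrodynamic model assumes such coverage \cite{zheng2023}.

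Researchers have asked the same question for shepherding.
Lama and di Bernardo found numerically, for a specific herding rule, that the number of herders grows like the square root of the number of targets \cite{lama2024}.
Maffettone et al.\ derived the leader mass needed to sustain a prescribed follower density by a stationary continuum of leaders \cite{maffettone2025}; see also the review \cite{dibernardo2026}.
Such equilibrium conditions do not limit robots that keep moving, and on a finite graph one switching leader can indeed stabilize any positive distribution of non-interacting followers \cite{elamvazhuthi2021}.
A bound over all strategies is known for Aldous's problem of dividing a unit drift among Brownian particles on a half-line \cite{tang2018}.
There, however, the drift is a shared budget, whereas one sign acts on everybody who sees it.

Moving robots have many options.
They can compress the crowd into a cluster, carry the cluster around, and send patrols at many distances to recover those who leak out.
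We show that none of this changes the order of the required team.
Our argument uses classical tools: a change of measure, a last-exit decomposition, and a dyadic count of self-overlaps like the one used for the range of a planar random walk \cite{legall1986}.
Scale-by-scale escape estimates among randomly moving obstacles appear in \cite{gaudilliere2009}.
Here the obstacles move adversarially, and the logarithm of the escape probability must be controlled linearly in their number.

{\bf Contribution statement:}
We consider a square room with constant noise, a square safe zone $S$, and a tolerance $\epsilon\ge e^{-\sqrt L}$ with $\epsilon|S|\le L^{2-\delta}$.
We prove that order $\log(L/\epsilon)$ robots of bounded speed are necessary and sufficient, in the presence of short-range human interactions and unknown local avoidance velocities (Theorem~\ref{thm:main}).
Coverage is thus exponentially wasteful.
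On the other hand, no fixed number of robots works in all rooms, even with unbounded inputs, which corrects a claim in \cite{zheng2022}.
Without interactions and avoidance, we also find the optimal evacuation time up to logarithmic factors for teams between this threshold and $\min\{L,|S|\}$ (Theorem~\ref{thm:time}).

\section{Preliminaries}

\subsection{Notations}
We write $\|x\|$ for the Euclidean norm, $x^{(l)}$ for the $l$-th coordinate, $\BB(z,r)$ for a closed disc, and $|\cdot|$ for area or length.
A dyadic interval has the form $[i\tau,(i+1)\tau)$, where $i\ge0$ is an integer and $\tau$ is an integer power of two.
Define $\phi(\xi)=(1+\|\xi\|)^{-3}$ on $\mathbb{R}^2$. It is integrable and satisfies
\begin{align}\label{eq:phi}
\phi(\xi+\zeta)\le(1+\|\zeta\|)^3\phi(\xi).
\end{align}
The letter $C$ denotes positive constants that may change from line to line and depend only on the parameters $c,A,U,\delta$ introduced below.
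Throughout, $L$ exceeds a constant depending on the same parameters.

\subsection{Two standard tools}
For integrable $f\ge0$ on $\mathbb{R}$, let $f^*(t)$ be the supremum of its averages over intervals centered at $t$.
The Hardy--Littlewood inequality \cite{stein1970} states that
\begin{align}\label{eq:HL}
|\{f^*\ge y\}|\le \frac{C}{y}\int f\,dt,\qquad y>0.
\end{align}

Let $B$ be a Brownian motion under $\PP$, and let $\alpha$ be a bounded progressively measurable process on a bounded time interval.
Put $\mathcal{E}(\alpha)=\exp(\int\alpha\cdot dB-\frac12\int\|\alpha\|^2ds)$ and $d\QQ=\mathcal{E}(\alpha)d\PP$.
By Girsanov's theorem \cite{karatzas1991}, $B-\int\alpha\,ds$ is a Brownian motion under $\QQ$, independent of the initial data.
We say that $\QQ$ \emph{adds the drift} $\alpha$, and call $\int\|\alpha\|^2ds$ its \emph{energy}.

\begin{lemma}\label{lem:girsanov}
If the energy is at most $H$ on an event $E$, then $\PP(E)\ge e^{-H}\QQ(E)^2$.
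\end{lemma}

\begin{proof}
On $E$ we have $\mathcal{E}(\alpha)^2\le e^H\mathcal{E}(2\alpha)$, and $\mathcal{E}(2\alpha)$ has mean one under $\PP$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Problem formulation}

We use the model of \cite{zheng2022} in $\Omega=[0,L]^2$ with a constant positive noise level.
Units are chosen so that the range of a robot is one and the noise is a standard Brownian motion.
A typical human satisfies
\begin{align}\label{eq:human}
dX=b(X,t)dt+dB,\qquad b=\nabla W*\rho+v_r+v_a,
\end{align}
with normal reflection at $\partial\Omega$.
The crowd density $\rho$ is the density of $X$, so $\partial_t\rho=-\nabla\cdot(b\rho)+\frac12\Delta\rho$ with zero flux at the boundary.

There are $n$ robots with positions $R_i(t)\in\Omega$ and sign orientations $\theta_i(t)$.
They generate the field
\begin{align*}
v_r(x,t)=c\sum_{i=1}^ne^{-\|x-R_i(t)\|^2}
\begin{bmatrix}\cos\theta_i(t)\\ \sin\theta_i(t)\end{bmatrix},\qquad c>0.
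\end{align*}
The interaction potential $W$ and the unknown avoidance velocity $v_a$, a Borel field, are assumed to satisfy
\begin{align*}
\|\nabla W\|\le A\phi,\qquad
\|v_a(x,t)\|\le A\min\Big\{1,\sum_i\phi(x-R_i(t))\Big\}.
\end{align*}

A \emph{strategy} is a family of Borel functions $\{R_i,\theta_i\}_{i=1}^n$ in which every $R_i$ is $U$-Lipschitz, for a given $U\in(0,\infty]$.
The case $U=\infty$ means that there is no constraint.
Since $\rho$ evolves deterministically, every well-posed feedback from $\rho$ and the robot states produces a strategy.
The signs may turn arbitrarily fast, although our designs set them only once.

The safe zone $S\subset\Omega$ is an axis-parallel square with side between $6$ and $L/2$.
Denote by $m(t)=\int_{\Omega\setminus S}\rho(x,t)dx$ the fraction of the crowd outside it.

\begin{problem}[Minimum number of robots]
Given $\epsilon\in(0,1/2]$, find the least $n=n_*$ for which some strategy achieves $\limsup_{t\to\infty}m(t)\le\epsilon$.
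\end{problem}

Driving $\rho$ to a target density that has mass $1-\epsilon$ in $S$ also requires at least $n_*$ robots.
Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$. Assume $e^{-\sqrt L}\le\epsilon\le1/2$ and $\epsilon|S|\le L^{2-\delta}$.
If $U<\infty$, then for every initial density and every admissible $W$ and $v_a$,
\begin{align*}
C^{-1}\log(L/\epsilon)\le n_*\le C\log(L/\epsilon).
\end{align*}
If $U=\infty$, the same holds with the left side divided by $\log^7\log(L/\epsilon)$.
\end{theorem}

Two cases are worth noting for $U<\infty$.
If $|S|\le L^{2-\delta}$, then holding even half of the crowd takes order $\log L$ robots.
If $\rho$ describes $N$ humans with $L^\delta\le N\le e^{\sqrt L}$, then keeping the expected number outside at most one takes order $\log N$ robots, even when $S$ is a quarter of the room.

Section~\ref{sec:design} proves the upper bound and Section~\ref{sec:lower} the lower bound.
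In both we will unfold the reflection.
Let $\pi:\mathbb{R}^2\to\Omega$ send each coordinate to its distance from $2L\mathbb{Z}$.
This map is $1$-Lipschitz and maps every \emph{tile} $\Omega+Lp$, $p\in\mathbb{Z}^2$, isometrically onto $\Omega$.
Extend $b$ to $\mathbb{R}^2$ by these reflections.
Since $b$ is bounded, \eqref{eq:human} with this drift has a unique weak solution $X$ on $\mathbb{R}^2$. It is Markov, and $\pi X$ is the reflected process.

\section{Control design}\label{sec:design}

We may assume $U<\infty$ in this section.
A \emph{trap} of strength $k$ at $z$ consists of $k$ robots at each of the four points $z\pm(1,0)$ and $z\pm(0,1)$, with all signs pointing to $z$.
With $y=x-z$, its field has components
\begin{align}\label{eq:trap}
-2kc\,e^{-1-\|y\|^2}\sinh(2y^{(l)}),\qquad l=1,2.
\end{align}

\begin{lemma}\label{lem:trap}
Let $Z\subset\Omega$ be a fixed square or a point moving with speed at most $U$, and let $r=\dist(x,Z)$.
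\begin{itemize}
\item[(i)] Suppose $b\cdot\nabla r\le-4a$ for $1\le r\le3$, where $a\ge U+1$. A human starting in $\{r\le2\}$ reaches $\{r=3\}$ within time $T$ with probability at most $(1+T)e^{-a}$.
\item[(ii)] If $Z$ is fixed and $b\cdot\nabla r\le0$ for $r\ge2$, the mean time to reach $\{r\le2\}$ is at most $2L^2\log L$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\Delta r\le1/r$, and reflection does not increase $r$ because $\Omega$ is convex.
Write $\mathcal{A}=\partial_t+b\cdot\nabla+\frac12\Delta$.
For (i), let $f=\exp(a(r-1)_+^2)$. For $1<r\le3$,
\begin{align*}
\mathcal{A}f\le af\big(1-2a(r-1)\big)\le2a.
\end{align*}
By It\^o's formula, the probability is at most $(e^a+2aT)e^{-4a}$.
For (ii), the function $F=2L^2\log r-r^2/2$ increases up to $r=\sqrt2L$ and satisfies $\mathcal{A}F\le-1$ for $r>2$.
The mean time is thus at most $F(\sqrt2L)-F(2)$.
\end{proof}

\subsection{Trap design: step I}
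In step I, one stationary trap collects the whole crowd.

\begin{theorem}\label{thm:upper}
Let $n=4k\ge C\log(L/\epsilon)$. A trap of strength $k$ at the center $z$ of $S$ achieves $m(t)\le\epsilon$ for all large $t$.
\end{theorem}

\begin{proof}
Let $r=\|x-z\|$. By \eqref{eq:trap} and $\|b-v_r\|\le2A$, Lemma~\ref{lem:trap}(i) applies with $a=k/C$.

We next bound the probability of reaching $\{r\le2\}$ from an arbitrary position and time.
Until $r\le\sqrt n$, add the drift $-b$.
The human is then a reflected Brownian motion, whose density after time $u$ is at most $C(u^{-1}+L^{-2})$.
By Lemma~\ref{lem:trap}(ii), this phase ends within time $16L^2\log L$ with probability at least $7/8$.
On $\{r>\sqrt n\}$ we have $\|b\|\le Cn\phi(x-z)+A\phi*\rho$, so the $L^\infty$ and $L^2$ norms of $b$ there are at most $C$.
The mean energy spent in this phase up to time $16L^2\log L$ is therefore at most $C\log L$.

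Then, until $r\le2$, add the drift $v_r-b-\nabla r$, whose norm is at most $2A+1$.
Now $r$ has drift at most $-3/4$, so this phase has mean duration at most $2\sqrt n$.
By Markov's inequality and Lemma~\ref{lem:girsanov}, the original process reaches $\{r\le2\}$ within time $T_1=16(L^2\log L+\sqrt n)$ with probability at least $p=e^{-C(\log L+\sqrt n)}$.

Let $T_2=T_1\lceil p^{-1}\log(2/\epsilon)\rceil$.
A human who is outside $S$ at time $t$ has either missed $\{r\le2\}$ throughout $[t-T_2,t]$, or has visited it and then reached $\{r=3\}$.
Hence $m(t)\le\epsilon/2+(1+T_2)e^{-k/C}\le\epsilon$.
\end{proof}

\subsection{Trap design: step II}
In step II, additional robots are used to shorten the evacuation.

\begin{theorem}\label{thm:time}
Assume $W=0$, $v_a=0$ and $C\log(L/\epsilon)\le n\le\min\{L,|S|\}$.
There is an open-loop strategy such that, for every initial density, $m(t)\le\epsilon$ for all $t\ge CL^2n^{-1}\log^3(L/\epsilon)$.
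For the uniform initial density, every strategy has $m(t)>1/2$ for $t\le L^2/(Cn)$.
\end{theorem}

\begin{proof}
Let $k=\lceil C_1\log(L/\epsilon)\rceil$ with $C_1$ a large constant, $q=\lfloor\sqrt{(n-2)/(4k)}\rfloor$ and $\ell=L/q$.
Then $L\le\ell^2\le CL^2k/n$.
Divide $\Omega$ into $q^2$ squares of side $\ell$ and place a trap of strength $k$ at each center, which takes time at most $CL$.
At least two robots remain. They stand at one point with equally spaced orientations, so their fields cancel.

\emph{Collection.}
Let $r$ be the distance to the nearest center and $F=2\ell^2\log r-r^2/2$.
The nearest trap points inward, and the others have total magnitude at most $cne^{-(\ell/2-1)^2}$.
Thus $\mathcal{A}F\le-1/2$ for $r>2$ inside each square.
Across the edges $F$ has concave kinks, whose local time terms are nonpositive.
The mean time to reach $\{r\le2\}$ is therefore at most $C\ell^2\log L$, from any point.
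After time $C\ell^2\log L\log(3/\epsilon)$, the human has come within distance $2$ of a center with probability at least $1-\epsilon/3$.

\emph{Transport.}
In time $CL$, interpolate the centers linearly to a square grid of spacing $d_0$ centered in $S$.
Choose the absolute constant $d_0$ so large that, at distances from $1$ to $3$ of a center, the other traps cancel at most half of its inward drift.
Lemma~\ref{lem:trap}(i) then applies to each center, with $a=k/C$, during both collection and transport.
Since $q\le\sqrt{|S|/(4k)}$, the $3$-neighborhood of the convex hull $Z$ of the final centers lies in $S$.

\emph{Holding.}
Now let $r=\dist(x,Z)$.
By \eqref{eq:trap}, a trap at $z\in Z$ contributes at most $-4kc\,re^{-1-\|x-z\|^2}$ to $b\cdot\nabla r$.
Both parts of Lemma~\ref{lem:trap} thus apply to $Z$, with $a=k/C$.
Put $T_3=CL^2\log L\log(3/\epsilon)$.
For times up to $T_3$ after arrival, use part (i) from the arrival time.
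For later $t$, part (ii) shows that $\{r\le2\}$ is visited during $[t-T_3,t]$ with probability at least $1-\epsilon/3$, and we use part (i) from that visit.
All these durations are at most $L^4$.
In both cases $m(t)\le\epsilon/3+2(1+L^4)e^{-k/C}\le\epsilon$.

For the last claim, take the unfolded $X_0$ uniform on $[0,2L]^2$ and let $Y=X_0+B$. Then $\pi Y_s$ is uniform on $\Omega$.
The integral $\int_0^t\sup_{\|x-Y_s\|\le1}\|b(x,s)\|ds$ has mean at most $Cnt/L^2$.
If it is less than one, then $\|X_t-Y_t\|<1$ by continuity.
Hence $1-m(t)\le0.3+Cnt/L^2$.
\end{proof}

\section{A lower bound for all strategies}\label{sec:lower}

Define $g(n)=n$ if $U<\infty$, and $g(n)=n\log^7(2n)$ if $U=\infty$.

\begin{theorem}\label{thm:lower}
Let $\delta\in(0,1)$ and $1\le n\le\sqrt L$. For every strategy and initial density, $\bar m=\liminf_{t\to\infty}\frac1t\int_0^tm(s)ds$ satisfies
\begin{align*}
\bar m\ge\frac{1-\delta}{1+e^{Cg(n)}|S|L^{\delta-2}}.
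\end{align*}
\end{theorem}

The proof follows a human who is, at a \emph{launch time} $t$, in the most crowded cell of $S$.
We add a drift that makes this human track a random \emph{guide path}, which spreads over larger and larger scales.
Step I bounds the energy needed to resist the robots, and step II explains how to cross one scale.
Step III shows that few scales are expensive for most launch times.
Step IV adds up the escapes from all launch times.

Let $M\ge2$ be a power of two, to be chosen at the end.
Until then, constants $C$ do not depend on $M$, while constants $C_M$ may.
We use $n$ only as an upper bound on the number of robots, so we may assume that $n$ and $L$ exceed constants depending on $M$.
Choose a power of two $\lambda_*$, a radius $r_0$ and a function $\vartheta$ as follows:
\begin{align*}
U<\infty:&\quad 1\le\frac{\lambda_*}{n^{3/4}}<2, && r_0=\lambda_*, && \vartheta(\lambda)=\sqrt\lambda,\\
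U=\infty:&\quad 1\le\frac{\lambda_*}{n\log^2n}<2, && r_0=1, && \vartheta(\lambda)=1.
\end{align*}
A \emph{level} is a power of two $\lambda\in[\lambda_0,\lambda_*]$, where $\lambda_0=2^{14}$.
Let $r_j=M^jr_0$, let $J$ be the least index with $\sqrt{\lambda_*}\,r_J\ge80L$, and let $T=\lambda_*^3r_J^2$.
Then
\begin{align}\label{eq:J}
1\le J\le2\log L/\log M.
\end{align}

\subsection{Escape routes: step I}
Divide $S$ into at most $4|S|$ equal square cells of side at most one.
Let $Q_t$ be the first cell of largest mass at time $t$, and let $z_t$ be its center.
Its mass is at least $(1-m(t))/(4|S|)$.
Define $\kappa=\kappa_1+\kappa_0$ by
\begin{align*}
\kappa_1(y,s)&=C_0\sum_i\phi(\pi y-R_i(s)),\\
\kappa_0(y,s)&=C_0(\phi*\rho)(\pi y,s)+C_0\phi(\pi y-z_s).
\end{align*}
Then $\kappa_0\le2C_0$, and $\kappa(\cdot,s)$ has integral at most $Cn$ on each tile.
By \eqref{eq:phi}, we can fix $C_0$ so that
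\begin{align}\label{eq:envelope}
\|b(x,s)\|+\one_{Q_s}(\pi x)\le\kappa(y,s)\quad\text{if }\|x-y\|\le4.
\end{align}
Along a path $Y$, we abbreviate $\int\kappa(Y_s,s)ds$ as $\int\kappa$ and call it the \emph{exposure}.
The next lemma is the only use of the speed limit.

\begin{lemma}\label{lem:square}
Let $U<\infty$ and $Y=\beta+\gamma$, where $\beta$ is a Brownian motion and $\gamma$ is independent of $\beta$.
Suppose $\|\dot\gamma\|\le w$ on $[a,a'+h]$, where $h=1/(1+U+w)$.
For $y\ge1$, outside an event of probability at most $3\Pr(\int_a^{a'+h}\kappa>y)$, we have
\begin{align*}
\int_a^{a'}\kappa\le y,\qquad\int_a^{a'}\kappa^2\le Cy^2/h.
\end{align*}
\end{lemma}

\begin{proof}
Stop at the first time in $[a,a']$ at which $\kappa_1\ge65y/h$.
By Doob's inequality, with conditional probability at least $1/2$, $\beta$ moves by at most $2$ during the next $h$ time units.
In that case each $\pi Y-R_i$ moves by at most $3$.
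By \eqref{eq:phi}, $\kappa_1$ drops by a factor of at most $64$, and the exposure exceeds $y$.
So stopping has probability at most $2\Pr(\int_a^{a'+h}\kappa>y)$.
Without stopping, $\kappa^2\le(65y/h+2C_0)\kappa$ on $[a,a']$.
\end{proof}

Fix a launch time $t$.
Call a law on $\mathbb{R}^2$ \emph{$j$-spread} if it has density at most $r_j^{-2}$ and is supported in $\BB(z_t,60r_j)$.
The guide has the form $Y=\beta+\gamma$ and consists of stages $0,\dots,J$.
Each stage uses its own independent vector $\xi$, uniform on $[-1,1]^2$.

If $U=\infty$, stage $0$ is instantaneous and always succeeds. We put $t_0=t$ and $Y_t=z_t+\xi$, which is $0$-spread.
If $U<\infty$, stage $0$ is
\begin{align*}
Y_{t+u}=z_t+(1+nu)^{2/5}\xi+\beta_{t+u}-\beta_t,
\end{align*}
and it ends at the time $t_0$ when $(1+nu)^{2/5}=r_0$. In this case $1\le t_0-t\le r_0^2$.

\begin{lemma}\label{lem:start}
Let $U<\infty$. With probability at least $1/2$, stage $0$ \emph{succeeds}, meaning that $Y_{t_0}\in\BB(z_t,60r_0)$ and $\int_t^{t_0}(\|\dot\gamma\|^2+\kappa+\kappa^2)\le Cn$.
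Given success, $Y_{t_0}$ is $0$-spread.
\end{lemma}

\begin{proof}
Direct integration gives $\int\|\dot\gamma\|^2\le2n$.
For $r=1,2,4,\dots,r_0/2$, consider the interval on which $(1+nu)^{2/5}\in[r,2r]$.
Its length is at most $5r^{5/2}/n$, and we may take $w=nr^{-3/2}$, so that $h\le r^{3/2}/n$.
On this interval extended by $h$, and given $\beta$, the guide is uniform on a square of side between $2r$ and $L$.
Its mean exposure there is thus at most $C\sqrt r$.

Apply Lemma~\ref{lem:square} with $y=C'r^{3/5}$.
For a large constant $C'$, the exceptional probabilities sum to at most $1/4$.
Outside these events,
\begin{align*}
\int_t^{t_0}(\kappa+\kappa^2)\le C\sum_rr^{6/5}(1+U+nr^{-3/2})\le Cn.
\end{align*}
Finally, $Y_{t_0}$ has density at most $1/(4r_0^2)$, and it lies in $\BB(z_t,60r_0)$ with probability at least $3/4$.
\end{proof}

\subsection{Escape routes: step II}
For $j\ge1$, stage $j$ runs on $[t_{j-1},t_j]$, with deterministic times $t_j\in[t+r_j^2,t+2r_j^2]$ chosen below.
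Its duration lies in $[r_j^2/2,2r_j^2]$.
At level $\lambda$, the guide is
\begin{align}\label{eq:guide}
Y_s=Y_{t_{j-1}}+\beta_s-\beta_{t_{j-1}}+\varrho(s)\xi.
\end{align}
There are two forms. The \emph{plain} stage has $\varrho=0$. The \emph{detour} has
\begin{align*}
\varrho(s)=\sqrt{r_j^2+\lambda d(s)}-r_j,\quad d(s)=\dist\big(s,\mathbb{R}\setminus[t_{j-1},t_j]\big).
\end{align*}
In both forms $\|\dot\gamma\|\le\lambda/(\sqrt2r_j)$ and $\int\|\dot\gamma\|^2\le C\lambda\log\lambda$.
We say that the stage \emph{succeeds} if
\begin{align*}
Y_{t_j}\in\BB(z_t,60r_j),\qquad\int_{t_{j-1}}^{t_j}\kappa\le\vartheta(\lambda),
\end{align*}
and, when $U<\infty$, also $\int_{t_{j-1}}^{t_j}\kappa^2\le C\lambda$.

To decide which form to use, we \emph{mark} every path at the times of a Poisson process of rate $\kappa\one_{\mathcal{D}}/\vartheta(\lambda)$ along it, where $\mathcal{D}=\BB(0,200ML)$.
Note that $\int_{\mathcal{D}}\kappa\,dy\le C_Mn$.
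Let $\mu$ be the $\sigma$-finite law of a marked Brownian motion started from Lebesgue measure at time $0$.
Its position has Lebesgue distribution at every time.

For each dyadic interval $I\subset[t-3r_j^2,t+3r_j^2]$ of length $r_j^2/\lambda^3$, let $V(I)$ be the $\mu$-measure of the paths that are marked during $I$ and lie in $\BB(z_t,2\sqrt\lambda r_j)$ at its right endpoint.
Let $\Sigma_{j,\lambda}$ be the sum of these $V(I)$.

\begin{definition}\label{dfn:blocked}
An index $j\in\{2,\dots,J\}$ is \emph{blocked} at level $\lambda$ and launch time $t$ if both of the following hold:
\begin{itemize}
\item[(a)] a Brownian motion started at any point of $\BB(z_t,r_{j-1})$, at any time $s$ with $|s-t|\le r_{j-1}^2/2$, is marked during $[t+r_{j-1}^2,t+3r_j^2]$ with probability at least $c_1$;
\item[(b)] $\Sigma_{j,\lambda}\ge c_2\lambda r_j^2/\log^3\lambda$.
\end{itemize}
\end{definition}

Condition (a) obstructs the plain stage, and condition (b) obstructs the detour.

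\begin{lemma}\label{lem:stage}
There are $c_1,c_2>0$ depending only on $M$, and for each $t$ a choice of $t_1,\dots,t_J$, with the following property.
Let $Y_{t_{j-1}}$ be $(j-1)$-spread.
If $j\ge2$ is not blocked at level $\lambda$, one of the two forms succeeds with probability at least $1/2$.
At level $\lambda_*$, the detour does so for every $1\le j\le J$.
In these cases $Y_{t_j}$ is $j$-spread given success.
\end{lemma}

\begin{proof}
The density of $Y_{t_j}$ is at most $1/(3r_j^2)$, because of the Brownian increment. The last claim therefore follows from the others.

For the estimates, continue \eqref{eq:guide} beyond $t_j$ and put $\hat I=[t_{j-1},t_j+r_j^2/\lambda]$.
Let $\mathcal{N}$ be the event that $\|\beta_s-\beta_{t_{j-1}}\|\le30r_j$ for all $s\in[t_{j-1},t+3r_j^2]$.
By Doob's inequality, $\Pr(\mathcal{N})\ge0.99$.
On $\mathcal{N}$, the guide stays in $\BB(z_t,2\sqrt\lambda r_j)\subset\mathcal{D}$, and $Y_{t_j}\in\BB(z_t,60r_j)$.
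It suffices to prove
\begin{align}\label{eq:mark}
\Pr(\mathcal{N}\text{ holds and }Y\text{ is marked during }\hat I)\le0.04.
\end{align}
Indeed, on $\mathcal{N}$ an exposure above $\vartheta(\lambda)$ produces a mark with probability above $1/2$.
So \eqref{eq:mark} gives $\Pr(\int_{\hat I}\kappa>\vartheta(\lambda))\le0.09$.
If $U<\infty$, then $\lambda\le r_j$, and Lemma~\ref{lem:square} applies with $w=1$.
In either case success has probability at least $1-0.27-0.01$.

\emph{The level $\lambda_*$.}
During a detour, the density of $Y_s$ is at most
\begin{align}\label{eq:density}
\min\Big\{\frac{M^2}{r_j^2},\frac1{4\varrho(s)^2}\Big\}\le\frac{4M^2}{r_j^2+\lambda d(s)}.
\end{align}
The mean number of marks in $\hat I$ is thus at most $C_Mn\log\lambda/(\lambda\vartheta(\lambda))$.
For $\lambda=\lambda_*$ this tends to zero as $n\to\infty$, which gives \eqref{eq:mark}.

\emph{Failure of (a).}
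Take a starting point and time that violate (a).
At time $t_{j-1}$, that Brownian motion has run for a time in $[r_{j-1}^2/2,5r_{j-1}^2/2]$.
Its density on $\BB(z_t,60r_{j-1})$ is therefore at least $c_0r_{j-1}^{-2}$, for an absolute constant $c_0>0$.
By the Markov property, the plain guide is marked during $\hat I$ with probability at most $c_1/c_0$.
We take $c_1=c_0/25$.

\emph{Failure of (b).}
We first choose the times. Summing over the intervals of $\Sigma_{j,\lambda}$, define
\begin{align*}
F_{j,\lambda}(u)=\sum_I\frac{V(I)}{r_j^2+\lambda\dist(u,I)}.
\end{align*}
For $i\in\{j-1,j\}$, its average over $[t+r_i^2,t+2r_i^2]$ is at most $C_M\Sigma_{j,\lambda}\log\lambda/(\lambda r_j^2)$.
It exceeds $8(\log_2\lambda)^2$ times its average on at most a fraction $1/(8(\log_2\lambda)^2)$ of that interval.
For fixed $i$, these fractions sum to less than one over all levels and both values of $j$.
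Hence we can choose the $t_i$ so that, for all $j\ge2$ and all levels,
\begin{align}\label{eq:times}
F_{j,\lambda}(t_{j-1})+F_{j,\lambda}(t_j)\le C_M\frac{\Sigma_{j,\lambda}\log^3\lambda}{\lambda r_j^2}.
\end{align}

Now use the detour.
The interval $\hat I$ is covered by at most $6\lambda^3$ of the intervals $I$.
For one of them, let $u=\max\{\inf I,t_{j-1}\}$.
Given $\xi$ and the past up to $u$, the guide on $[u,\sup I]$ is a Brownian motion with a deterministic drift of energy $E\le1/(2\lambda)$.
Under the law of the guide, its log-likelihood ratio with respect to Brownian motion is Gaussian with mean $E/2$ and variance $E$.
So the ratio exceeds $2$ with probability at most $e^{-\lambda/4}$.
By \eqref{eq:density} and the Markov property of $\mu$, the probability that $\mathcal{N}$ holds and $Y$ is marked during $[u,\sup I]$ is at most
\begin{align*}
\frac{8M^2V(I)}{r_j^2+\lambda d(u)}+e^{-\lambda/4}.
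\end{align*}
Moreover, $r_j^2+\lambda\dist(I,\{t_{j-1},t_j\})\le2(r_j^2+\lambda d(u))$.
The left side of \eqref{eq:mark} is therefore at most
\begin{align*}
16M^2\big(F_{j,\lambda}(t_{j-1})+F_{j,\lambda}(t_j)\big)+6\lambda^3e^{-\lambda/4}.
\end{align*}
By \eqref{eq:times}, this is below $0.04$ if (b) fails and $c_2$ is small enough.
\end{proof}

\subsection{Escape routes: step III}
The cell $Q_t$ may move, so we cannot assign a separate group of robots to each scale.
We count repeated marks instead.
By (b), a blocked scale requires that many paths be marked.
By (a), a later blocked scale marks a fixed proportion of the same paths again.
The total supply of marks limits how often this can happen.

\begin{lemma}\label{lem:count}
The number of indices blocked at level $\lambda$ is bounded by a measurable function of $t$ whose average over $[0,T)$ is at most
\begin{align*}
C\Big(1+\frac J{\lambda^2}\Big)\log\lambda+C_M\frac{n\log^5\lambda}{\lambda\vartheta(\lambda)}.
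\end{align*}
The same holds on every dyadic interval of length $T$.
\end{lemma}

\begin{proof}
We treat $[0,T)$; the other intervals are identical.
For a power of two $\tau\le T$, define
\begin{align*}
\Gamma(\tau)=\frac1T\sum_{I\subset[0,T),\ |I|=\tau}\mu(\text{marked during }I),
\end{align*}
where $I$ is dyadic.
The function $\Gamma$ is nonincreasing. Counting all marks gives $\Gamma\le C_Mn/\vartheta(\lambda)$.

Let $\nu=2\log_2\lambda$.
Fix a block of indices $[p,p']\subset[0,J]$, and put $\tau=r_p^2/\lambda^3$ and $\tau'=\lambda^3r_{p'}^2\le T$.
For a dyadic $I\subset[0,T)$ of length $\tau$, let $w(I)$ be the $\mu$-measure of the paths that are marked during $I$, and again after $I$ within the same dyadic interval of length $\tau'$.
Put $f=\sum_Iw(I)\one_I/\tau$.
A path marked in exactly $K\ge1$ subintervals of a given $\tau'$-interval is counted $K-1$ times. Hence
\begin{align}\label{eq:overlap}
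\int f\,dt=T\big(\Gamma(\tau)-\Gamma(\tau')\big).
\end{align}

Suppose that $j,j'\in[p,p']$ are blocked at launch time $t$, with $j'\ge j+\nu$.
Suppose also that $[t-3r_{p'}^2,t+3r_{p'}^2]$ lies in one dyadic interval of length $\tau'$. This excludes a fraction at most $6\lambda^{-3}$ of the launch times.
Let $I$ be one of the intervals of $\Sigma_{j,\lambda}$; it is a union of dyadic intervals of length $\tau$.
Since $r_{j'-1}\ge\lambda^2r_j/2$, every path counted by $V(I)$ ends $I$ at a point and time covered by (a) for $j'$.
By the Markov property, it is marked again, after $I$ and in the same $\tau'$-interval, with probability at least $c_1$.
Thus $\int_If\ge c_1V(I)$.
Summing over $I$ and using (b) for $j$, we obtain
\begin{align*}
f^*(t)\ge\frac{c_1c_2\lambda}{6\log^3\lambda}.
\end{align*}
By \eqref{eq:HL} and \eqref{eq:overlap}, the launch times for which $[p,p']$ contains such a pair lie in a measurable set of relative measure at most
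\begin{align}\label{eq:pair}
6\lambda^{-3}+C_M\frac{\log^3\lambda}{\lambda}\big(\Gamma(\tau)-\Gamma(\tau')\big).
\end{align}

For each $t$, keep only the blocked indices in their most frequent residue class modulo $\nu$. This loses a factor of at most $\nu$.
Consider the pairs $j<j'$ of consecutive kept indices.
At most $J/\lambda^2$ of them have $j'-j>\lambda^2$.
Every other pair has $G\le j'-j<2G$ for some $G\in\{\nu,2\nu,4\nu,\dots\}$ with $G\le\lambda^2$, and there are at most $\nu$ such values of $G$.
The pair lies in the block
\begin{align*}
[iG,\min\{(i+3)G,J\}],\qquad i=\lfloor j/G\rfloor.
\end{align*}
Distinct pairs with the same $G$ have distinct $i$.

Since $M^{2G}\ge\lambda^3$, the range $[\tau,\tau']$ of this block lies in $[r_0^2M^{2(i-1)G},r_0^2M^{2(i+4)G}]$.
For fixed $G$, the decrements of $\Gamma$ in \eqref{eq:pair} therefore sum over $i$ to at most $5\sup\Gamma$.
The average number of blocked indices is thus bounded by
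\begin{align*}
\nu\Big[1+\frac J{\lambda^2}+\nu\Big(\frac{6J}{\lambda^3}+C_M\frac{n\log^3\lambda}{\lambda\vartheta(\lambda)}\Big)\Big],
\end{align*}
which proves the lemma.
\end{proof}

We now assign the levels.
Stages $1$ and $J$ are detours with $\lambda_1=\lambda_J=\lambda_*$.
For $1<j<J$, let $\lambda_j$ be the least level at which $j$ is not blocked, or $\lambda_*$ if there is none, and use the form given by Lemma~\ref{lem:stage}.
If such a $\lambda_j$ exceeds $\lambda_0$, then $j$ is blocked at level $\lambda_j/2$.
By Lemma~\ref{lem:count}, $\sum_j\lambda_j\log\lambda_j$ has a measurable majorant whose average over each dyadic interval of length $T$ is at most
\begin{align}\label{eq:budget}
\begin{split}
&CJ+C\lambda_*\log^2\lambda_*+C_Mn\sum_{\text{levels}}\frac{\log^6\lambda}{\vartheta(\lambda)}\\
&\qquad\le CJ+C_Mg(n).
\end{split}
\end{align}
For $U<\infty$ the sum over levels is bounded, which is why the dependence on $n$ is linear.
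Note also that the coefficient of $J$ does not depend on $M$.

\subsection{Escape routes: step IV}
In step IV, we transfer these estimates to the crowd and prove Theorem~\ref{thm:lower}.

Let $\PP_{x,t}$ be the law of the unfolded human $X$ started at $x\in Q_t$ at time $t$.
Include the vectors $\xi$ of all stages in the initial data; they determine $\gamma$.
Let $\chi=1$ if $U<\infty$ and $\chi=0$ otherwise.
Define an offset $D$ by $D_t=x-z_t-\xi$, with the vector $\xi$ of stage $0$, and by
\begin{align*}
\dot D_s=(1-\chi)b(X_s,s)-\frac{D_a}{a'-a}
\end{align*}
on each stage $[a,a']$ of positive duration.
All these durations are at least one.
Set $Y=X-D$, and let $\QQ$ add the bounded drift
\begin{align*}
\alpha_s=\dot\gamma_s-\chi b(X_s,s)-\frac{D_a}{a'-a}.
\end{align*}
With $\beta=B-\int\alpha\,ds$, we have $dY=d\beta+\dot\gamma\,ds$. So under $\QQ$, the process $Y$ is exactly the guide.

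Suppose that all stages succeed. We claim that $\|D\|<4$ throughout.
Initially $\|D_t\|<3$, which proves the claim if $\chi=1$.
If $\chi=0$, every stage has exposure at most one.
As long as $\|D\|\le4$, \eqref{eq:envelope} gives $\|D_s\|\le\|D_a\|+1$ within a stage and $\|D_{a'}\|\le1$ at its end.
The claim follows by continuity and induction.

By \eqref{eq:envelope}, both the energy of $\alpha$ and the time $\int_t^{t_J}\one_{Q_u}(\pi X_u)du$ are then at most $C(n+\sum_j\lambda_j\log\lambda_j)$.
By \eqref{eq:budget} and Markov's inequality, both are at most
\begin{align*}
H=CJ+C_Mg(n)
\end{align*}
for all $t$ in a measurable set $\mathcal{G}$ that occupies a fraction at least $1-\delta$ of each dyadic interval of length $T$.

By Lemmas~\ref{lem:start} and \ref{lem:stage}, stages $0,\dots,J-1$ all succeed with $\QQ$-probability at least $2^{-J}$.
Condition on this event.
In stage $J$, we have $d(s)\ge r_J^2/8$ on an interval of length at least $r_J^2/4$.
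On that interval $2\varrho(s)\ge\sqrt{\lambda_*}\,r_J/2\ge40L$.
A square of side $a\ge40L$ meets at most $(a/L+2)^2$ tiles, and the $4$-neighborhood of $S$ has area at most $0.3L^2$.
Averaging over $\xi$, the point $\pi Y_s$ lies in this neighborhood with probability at most $0.3(1.05)^2<1/3$.
Since stage $J$ succeeds with probability at least $1/2$, it succeeds with $\pi X_s\notin S$ with probability at least $1/6$.

Define the event
\begin{align*}
E_{t,s}=\Big\{\pi X_s\notin S,\ \int_t^s\one_{Q_u}(\pi X_u)du\le H\Big\}.
\end{align*}
Lemma~\ref{lem:girsanov} now gives, for all $t\in\mathcal{G}$ and $x\in Q_t$,
\begin{align}\label{eq:escape}
\int_t^{t+T}\PP_{x,t}(E_{t,s})ds\ge\frac{r_J^2\,4^{-J}e^{-H}}{144}.
\end{align}

It remains to check that the same human is not counted too often.
Only the last $H$ units of time spent in the cells $Q_t$ before $s$ can satisfy the condition in $E_{t,s}$.
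Hence every path satisfies
\begin{align*}
\int_0^s\one_{Q_t}(\pi X_t)\one_{E_{t,s}}dt\le H\one_{\{\pi X_s\notin S\}}.
\end{align*}
Take expectations for the actual crowd and integrate over $s\le(K+1)T$, where $K$ is an integer.
The Markov property, \eqref{eq:escape} and the bound on the mass of $Q_t$ yield
\begin{align*}
H\int_0^{(K+1)T}m\,ds\ge\frac{r_J^2\,4^{-J}e^{-H}}{576|S|}\int_0^{KT}(1-m-\delta)dt.
\end{align*}
Divide by $KT$ and let $K\to\infty$ along a sequence that realizes $\bar m$.
Since $r_J^2\ge L^2/\lambda_*$,
\begin{align*}
1-\delta-\bar m\le|S|L^{-2}e^{C'J+C_Mg(n)}\,\bar m,
\end{align*}
where $C'$ does not depend on $M$.
Finally, choose $M$ with $2C'\le\delta\log M$.
Then $e^{C'J}\le L^\delta$ by \eqref{eq:J}, and Theorem~\ref{thm:lower} is proved.

We can now complete the proof of Theorem~\ref{thm:main}.

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}.
Suppose that $n$ robots achieve the tolerance $\epsilon$.
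If $n>\sqrt L$, the lower bound follows from $\epsilon\ge e^{-\sqrt L}$.
Otherwise, apply Theorem~\ref{thm:lower} with $\delta/4$ in place of $\delta$.
Since $\bar m\le\epsilon\le1/2$, we obtain
\begin{align*}
Cg(n)\ge\log\frac{L^2}{4\epsilon|S|}-\frac\delta4\log L.
\end{align*}
The first logarithm is at least $\delta\log L-\log4$. It is also at least $\log(1/\epsilon)$, because $|S|\le L^2/4$.
Hence $g(n)\ge C^{-1}\log(L/\epsilon)$, which gives both lower bounds.
\end{proof}

\subsection{Discussion}

For a safe zone of area at most $L^{2-\delta}$ and $U<\infty$, the outcome changes completely within a constant factor of the team size.
By Theorem~\ref{thm:lower}, fewer than $C^{-1}\log L$ robots leave $99\%$ of the crowd outside on average, whatever they do.
By Theorem~\ref{thm:upper}, $C\log L$ stationary robots leave at most a fraction $L^{-100}$, without sensing or communication.
In this regime, mobility and feedback can improve only the constant in the number of robots.

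Theorem~4 of \cite{zheng2022} asserts convergence to a given target density with any number of robots when the inputs are unbounded.
With positive noise this cannot hold as stated.
Fix $n$, let $S$ have side $6$, and take a target with mass $0.9$ in $S$.
Convergence would give $\bar m=0.1$, which contradicts Theorem~\ref{thm:lower} for large $L$.
The gap in that argument is that the feedback dissipates the squares of $3n$ integrals of the velocity error, and these do not control its $L^2$ norm.

The lower bound uses the drift only through \eqref{eq:envelope}.
It therefore also holds for repulsive herders with short-range bounded forces, and for humans whose walking speed saturates.
The upper bound does use the superposition of fields and the point-robot idealization of \cite{zheng2022}: inside a trap, the drift is of order $\log(L/\epsilon)$.
We do not treat feedback from the individual random positions of a finite crowd.

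\section{Conclusion}
We determined the order of the minimum number of bounded-speed robots that can gather and hold a diffusing mean-field crowd in a square room.
It is $\log(L/\epsilon)$ when $\epsilon\ge e^{-\sqrt L}$ and $\epsilon|S|\le L^{2-\delta}$.
A stationary trap attains this order, and a count of repeated sweeps shows that no strategy does better.
Three questions remain open: the order when $S$ is a fixed fraction of the room and $\epsilon$ is fixed, the removal of the iterated logarithm for unbounded speeds, and a matching upper bound when the walking speed saturates.

\end{document}
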